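# Sharp null approximations for the significance test of an ultra-high-dimensional naïve Bayes classifier

Claude

*Autonomous unpublished manuscript*

An, Wang and Guo (2013) showed that their naïve Bayes significance statistic is asymptotically standard normal if the predictor frequencies stay away from 0 and 1 and the dimension $p$ grows faster than the square of the sample size $n$. We remove both assumptions and determine the exact order of the approximation error. This yields a necessary and sufficient condition for normality. Even for balanced classes and fair binary predictors, the error has order $1/n+1/\sqrt p$. We then construct a closed-form statistic whose error in that setting is $O\{1/(n\sqrt p)\}$ for all $p\ge8$. The underlying inequality allows arbitrary frequencies and class sizes, and its order is unimprovable given the margins.

AMS 2000 subject classifications: Primary 62H30; secondary 60F05, 62E17.

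Keywords and phrases: Berry–Esseen Bound, Binary Predictor, Chi-Square Approximation, Naïve Bayes, Sparse Data.

## 1. INTRODUCTION

Naïve Bayes (NB) classifiers are often built from thousands of binary predictors, such as keyword indicators, and a modest number of subjects. A basic question is whether any predictor is related to the class label. An, Wang and Guo [1] proposed a statistic $T_f$ for this question. Their main result (Theorem 2.3 there) states that $T_f\to_d N(0,1)$ under the null hypothesis, provided that $p/n^2\to\infty$, the class probabilities are fixed, and the predictor frequencies satisfy

$$0<\alpha_{\min}\le\alpha_j\le\alpha_{\max}<1. \tag{1}$$

In text data, however, most words are rare and classes are often unbalanced.

The problem belongs to the theory of high-dimensional two-sample tests [2, 5]. Normal limits are available there without the requirement $p/n^2\to\infty$, so dropping that requirement alone would not be new. Normal calibrations for sparse binary data are studied in [9, 15]. Wang and Xu [18] describe all limit laws of the Chen–Qin statistic under a kurtosis condition, which for independent Bernoulli variables amounts to (1).

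Among quantitative results, Fang and Koike [7] bound the error of the chi-square approximation to a squared norm by a multiple of $n^{-1/8}+(p/n)^{1/6}$. Wang [17] gives dimension-free two-sample bounds that are fractional powers of $1/n$. In fixed dimension at least five, Bentkus and Götze [4] and Götze and Zaitsev [11] obtain the optimal order $1/n$. Most of this work permits dependent coordinates. To our knowledge, it gives neither the exact error of $T_f$ nor a bound that improves on $1/n$ as $p$ grows.

We obtain both by exploiting the NB independence assumption. First, we give matching upper and lower bounds for the Kolmogorov distance between $T_f$ and $N(0,1)$. Second, we construct a statistic $T_*$ whose distance from $N(0,1)$ is at most

$$C\Big(\frac1{n_0}+\frac1{n_1}\Big)\frac1{p^{3/2}}\sum_{j=1}^p\frac1{\alpha_j(1-\alpha_j)},$$

where $n_0,n_1$ are the class sizes and $C$ is absolute. Under the assumptions of [1], this is $O\{1/(n\sqrt p)\}=o(n^{-2})$, whereas the error of $T_f$ can have order $1/n$.

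Several ingredients are borrowed. Using exact moments given the margins goes back to Haldane [12] and Cochran [6], and our coordinatewise statistics are those of Chen and Qin [5]. Lemma C.1 combines a Stein expansion in the style of Barbour [3] with the symmetry idea of Gaunt, Pickett and Reinert [8]. Lemma C.2 uses the Weyl–Götze symmetrization method [10, 4].

Section 2 states the results, Section 3 works out examples, and Section 4 discusses limitations. Proofs are in the appendices.

## 2. METHODOLOGY

### 2.1 Model and notation

Subject $i$ has a label $Y_i\in\{0,1\}$ and binary predictors $X_{i1},\dots,X_{ip}$. We condition on the labels and assume $n_0,n_1\ge2$, with $n=n_0+n_1$. Under the NB model, the null hypothesis is

$$H_0:\ \text{the } X_{ij}\text{ are independent, with }P(X_{ij}=1)=\alpha_j\in(0,1). \tag{2}$$

All probabilities are computed under (2). Put

$$m=\frac{n_0n_1}{n},\qquad \theta=\frac mn,\qquad \lambda_j=m\alpha_j(1-\alpha_j).$$

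The symbols $c$, $C$, $\lesssim$ and $\asymp$ refer to positive absolute constants. Let $Z,Z_j$ be independent standard normal variables with distribution function $\Phi$, and write $\Delta(T)=\sup_x|P(T\le x)-\Phi(x)|$.

Let $S_j=\sum_iX_{ij}$, $H_j=\sum_iY_iX_{ij}$ and $\mathbf S=(S_1,\dots,S_p)$. Given $\mathbf S$, the $H_j$ are independent hypergeometric variables. Define

$$W_j=H_j-\frac{n_1S_j}{n},\qquad u_j=\operatorname{var}(H_j\mid\mathbf S)=\frac{\theta S_j(n-S_j)}{n-1},\qquad \xi_j=W_j^2-u_j.$$

Here $W_j/m$ is the difference between the two class frequencies. The statistic of [1] is

$$T_f=\frac{\sum_j\xi_j}{\hat A},\qquad \hat A^2=2\Big(1-\frac1n\Big)^2\sum_ju_j^2,$$

and we set $T_f=0$ if $\hat A=0$.

### 2.2 Exact accuracy of $T_f$

Let $A^2=E\hat A^2$ and $B^2=\operatorname{var}(\sum_j\xi_j)$. The moment formulas in Appendix B of [1] can be written as

$$\begin{aligned}
A^2&=\frac{2(n-1)(n-2)(n-3)}{n^3}\sum_j\lambda_j^2+\frac{2(n-1)^2}{n^2}\,\theta\sum_j\lambda_j,\\
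B^2&=\Big\{2+\frac{22n-24}{n(n-1)}-\frac6m\Big\}\sum_j\lambda_j^2+(1-4\theta)\sum_j\lambda_j .
\end{aligned}\tag{3}$$

The error is governed by a variance mismatch and a Lyapunov-type ratio:

$$\delta=\Big|\frac{B^2}{A^2}-1\Big|,\qquad L=\frac1{A^3}\sum_j(\lambda_j+\lambda_j^3).$$

**Theorem 2.1.** *Under (2), $\Delta(T_f)\le C\min(1,\delta+L)$. There is an absolute constant $m_0$ such that, whenever $m\ge m_0$,*

$$c\min(1,\delta+L)\le\Delta(T_f)\le C\min(1,\delta+L).$$

*Consequently, along any sequence of null models with $m\ge m_0$, we have $T_f\to_dN(0,1)$ if and only if*

$$A\to\infty,\qquad \max_j\lambda_j/A\to0,\qquad B/A\to1. \tag{4}$$

Appendix B contains the proof. By (3),

$$B^2-A^2=(1-6\theta)\sum_j\lambda_j+O(A^2/m).$$

So when $m\to\infty$, the last condition in (4) says that $(1-6\theta)\sum_j\lambda_j=o\{\sum_j(\lambda_j^2+\theta\lambda_j)\}$. If (1) also holds, then (4) reduces to $p\to\infty$.

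### 2.3 Conditionally standardized statistics

To reduce the error, we standardize each predictor exactly and use a reference law that has nearly the right skewness. With $G_j=S_j-H_j$, let

$$U_j=\frac{H_j(H_j-1)}{n_1(n_1-1)}+\frac{G_j(G_j-1)}{n_0(n_0-1)}-\frac{2H_jG_j}{n_0n_1}.$$

This is the unbiased estimator of the squared difference between the class-conditional probabilities, and $\sum_jU_j$ is the Chen–Qin statistic. Appendix A shows that, given $\mathbf S$, $U_j$ has mean zero and variance

$$\sigma_j^2=\nu\,\frac{S_j(S_j-1)(n-S_j)(n-S_j-1)}{n(n-1)(n-2)(n-3)},\qquad 
\nu=\frac2{n_0(n_0-1)}+\frac2{n_1(n_1-1)}+\frac4{n_0n_1}.$$

Thus $U_j$ vanishes outside $J=\{j:2\le S_j\le n-2\}$. For $j\in J$, put $h_j=U_j/\sigma_j$.

Take weights $w_j\ge0$, which may depend on $\mathbf S$, with $\sum_{j\in J}w_j^2=1$. Define

$$T_w=\sum_{j\in J}w_jh_j,\qquad \varepsilon=\sum_{j\in J}\frac{w_j^3}{u_j}.$$

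Let $F_w$ be the distribution function of $\sum_{j\in J}w_j(Z_j^2-1)/\sqrt2$, with the weights held fixed.

**Theorem 2.2.** *Assume (2), and fix any $\mathbf S$ for which $J$ is nonempty.*

*(a) If $\max_jw_j^2\le1/8$, then*

$$\sup_x|P(T_w\le x\mid\mathbf S)-F_w(x)|\le C\varepsilon .$$

*(b) For arbitrary weights, the same supremum is at most $C\varepsilon^{1/7}$.*

*(c) If $w_j\propto\sigma_j$, then $\varepsilon\asymp(\sum_{j\in J}u_j^2)^{-1/2}$. If also $n_0=n_1$, then every continuous distribution function $F$ satisfies*

$$\sup_x|P(T_w\le x\mid\mathbf S)-F(x)|\ge c\min(1,\varepsilon).$$

Appendix C contains the proof. The quantity $\varepsilon$ is observable. The choice $w_j\propto\sigma_j$ gives the Chen–Qin statistic, which for balanced classes is proportional to the numerator of $T_f$. In that case, for every margin vector covered by (a), no continuous reference law beats $F_w$ by more than a constant factor.

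### 2.4 Final test statistic

Equal weights give an ordinary chi-square reference. Let $d=|J|$, let $K_d$ be the $\chi^2_d$ distribution function, and define

$$Q=d+\sqrt2\sum_{j\in J}h_j,\qquad T_*=\Phi^{-1}\{K_d(Q)\}.$$

We allow $T_*=-\infty$, and we set $T_*=0$ if $d=0$. The test rejects for large $T_*$, and its p-value is $1-K_d(Q)$.

**Theorem 2.3.** *Under (2), for all $n_0,n_1\ge2$, all $p\ge8$ and all $\alpha_1,\dots,\alpha_p\in(0,1)$,*

$$\Delta(T_*)\le C\min\Big\{\frac1{m\,p^{3/2}}\sum_{j=1}^p\frac1{\alpha_j(1-\alpha_j)},\ \frac1{\theta\sqrt{E d}}\Big\}.$$

*In particular, under (1), $\Delta(T_*)\le C'/(m\sqrt p)$, where $C'$ depends only on $\alpha_{\min}$ and $\alpha_{\max}$.*

Appendix D contains the proof.

**Remark 1.** Under (1), it suffices that either $m$ or $p$ diverges. For classes of comparable size, it suffices that $Ed\to\infty$, however rare the individual predictors are.

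## 3. EXAMPLES

The following examples are computed from (3); they are not simulations.

**Example 1.** Let $n_0=n_1$ and $\alpha_j=1/2$. Then $B^2/A^2=1+1/n+O(n^{-2})$ and $L\asymp p^{-1/2}$. For all large $n$ and all $p\ge8$,

$$\Delta(T_f)\asymp\frac1n+\frac1{\sqrt p},\qquad \Delta(T_*)\lesssim\frac1{n\sqrt p}.$$

**Example 2.** Let $\alpha_j=\mu/n$, so that each keyword occurs in $\mu$ documents on average. Fix $\mu$ and $\theta$, and let $n,p\to\infty$. Then $L\to0$, and the first step of Appendix B gives

$$T_f\to_dN\Big(0,\ 1+\frac{1-6\theta}{2\theta(1+\mu)}\Big).$$

Take $\mu=1$. The two-sided 5% test of [1] has limiting size about 0.006 for balanced classes, and about 0.19 when one class holds a tenth of the sample. In both cases $\Delta(T_*)=O(p^{-1/2})$.

## 4. DISCUSSION

Theorem 2.1 identifies when the normal calibration of $T_f$ is valid. Theorems 2.2 and 2.3 provide a calibration that is more accurate and remains valid for rare predictors.

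The results rely on independence between predictors, and the constants are not evaluated. The threshold $1/8$ is not claimed to be optimal. Some threshold is needed, because a single $h_j$ with large $u_j$ has an atom of order at least $u_j^{-1/2}$. The optimality in Theorem 2.2(c) concerns conditional laws, and averaging over the margins may smooth them further. We have not studied power.

## APPENDIX A. PRELIMINARIES

We consider one predictor and omit $j$. Put $q=\alpha(1-\alpha)$, $x_i=X_i-\alpha$ and $\tau=(n_0-n_1)/n$, so that $\tau^2=1-4\theta$. Exchanging the classes, or replacing every $X_i$ by $1-X_i$, leaves $u$, $\xi$ and $U$ unchanged. The classical limit theorems and inequalities used below can be found in [13, 14].

**Moment bounds.** A hypergeometric variable is distributed as a sum of independent Bernoulli variables [16], so Rosenthal's inequality applies to $W$ given $S$. Also $u\le\theta S$, and we may take $\alpha\le1/2$. Hence, for $1\le k\le6$,

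$$E(|\xi|^k\mid S)\lesssim u+u^k,\qquad Eu^k\lesssim\lambda+\lambda^k. \tag{5}$$

Changing one $X_i$ changes $u$ by at most $\theta$, and $Eu^2\le\lambda^2+\theta\lambda$. The Efron–Stein inequality gives

$$\operatorname{var}u\le\theta\lambda,\qquad \operatorname{var}(u^2)\le\theta\lambda E(2u+\theta)^2\lesssim\theta\lambda^3+\theta^3\lambda. \tag{6}$$

We have $Eu=\lambda$ and $Eu(u-\theta)=\lambda^2(n-2)(n-3)/\{n(n-1)\}$. Since $S$ is complete and sufficient, (3) implies

$$E(\xi^2\mid S)=a\,u(u-\theta)+\tau^2u \tag{7}$$

for a nonrandom $a$ with $|a|\lesssim1$.

**The form of $h$.** Write $U=\sum_{i\ne k}g_{ik}X_iX_k$ with $(g_{ik})$ symmetric. The row sums vanish, so $X_i$ may be replaced by $x_i$. It follows that $EU=E(UW)=0$ and $EU^2=\nu q^2$ for every $\alpha$. By completeness,

$$E(U\mid S)=E(UW\mid S)=0,\qquad E(U^2\mid S)=\sigma^2.$$

Now fix $2\le S\le n-2$. Then $\sigma\asymp u/m^2$, and $U$ is a quadratic in $H$ with leading coefficient $\nu/2$. Put $\eta=W/\sqrt u$, $\gamma=E(\eta^3\mid S)$ and $\rho^2=E(\eta^4\mid S)-1-\gamma^2$. Orthogonality to $1$ and $\eta$ forces

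$$U=\tfrac12\nu u(\eta^2-\gamma\eta-1),\qquad h=(\eta^2-\gamma\eta-1)/\rho. \tag{8}$$

**Lemma A.1.** $E\xi^3\ge\tau^4\lambda+8\lambda^3-C(\lambda+\lambda^3)/m$.

*Proof.* Let $b_i=Y_i-n_1/n$ and $\beta=1-2\alpha$. Then

$$\sum b_i=0,\quad \sum b_i^2=m,\quad \sum b_i^3=\tau m,\quad b_i^2-\theta=\tau b_i,\quad x_i^2=q+\beta x_i.$$

Since $W=\sum b_ix_i$ and $u$ is $m$ times the sample variance,

$$\xi=\tau\beta\sum_ib_ix_i+\sum_{i,k}M_{ik}x_ix_k,$$

where $M_{ii}=0$ and $M_{ik}=b_ib_k+\theta/(n-1)$ for $i\ne k$. Expanding the cube and using $Ex_i^3=\beta q$ gives

$$E\xi^3=\tau^4\beta^4\lambda+\beta^2q^2\sum_{i,k}\big(6\tau^2b_ib_kM_{ik}+12\tau b_iM_{ik}^2+4M_{ik}^3\big)+8q^3\operatorname{tr}M^3 .$$

Up to errors $O(m)$, the sums of $b_ib_kM_{ik}$, $b_iM_{ik}^2$ and $M_{ik}^3$ are $m^2$, $\tau m^2$ and $\tau^2m^2$. The matrix $M-bb^\top$ has operator norm $O(1)$ and squared Frobenius norm $O(m)$, so $\operatorname{tr}M^3=m^3+O(m^2)$. Therefore

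$$E\xi^3=\tau^4\beta^4\lambda+22\tau^2\beta^2\lambda^2+8\lambda^3+O\{(\lambda^2+\lambda^3)/m\}.$$

Finally, $\beta^4\ge1-8\lambda/m$ and $\lambda^2\le\lambda+\lambda^3$. ∎

## APPENDIX B. PROOF OF THEOREM 2.1

From (3) and $\tau^2+4\theta=1$,

$$A^2\asymp\sum_j(\lambda_j^2+\theta\lambda_j),\qquad 1/A\lesssim L,\qquad \sum_j\lambda_j\lesssim A^2+B^2. \tag{9}$$

Also $(\max_j\lambda_j/A)^3\le L$. When $B/A$ is bounded, (9) gives $L=O\{(1+\max_j\lambda_j)/A\}$. Hence (4) is equivalent to $\delta+L\to0$, and it remains to prove the two bounds.

Define

$$\hat B^2=\sum_jE(\xi_j^2\mid\mathbf S),\qquad \zeta=\frac{|\hat A^2-A^2|+|\hat B^2-B^2|}{A^2},\qquad \hat L=\frac{\sum_j(u_j+u_j^3)}{A^3}.$$

If $L\le1$, then (5)–(7) and (9) give

$$\begin{gathered}
E\zeta^2\lesssim L/A\lesssim L^2,\qquad E\hat L^2\lesssim L^2+A^{-6}\sum_j(\lambda_j+\lambda_j^6)\lesssim L^2,\\
A^{-4}\sum_jE\xi_j^4\lesssim L/A+L^{4/3}\lesssim L^{4/3}.
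\end{gathered}\tag{10}$$

In particular, the event $\mathcal E=\{\zeta\le1/4\}$ has $P(\mathcal E^c)\lesssim L^2$. Write $\omega=B/A$ and $\hat\omega=\hat B/\hat A$.

**First step: the upper bound.** We may assume $\delta+L\le1/4$. On $\mathcal E$ we then have $\hat A\asymp\hat B\asymp A$. Given $\mathbf S$, the $\xi_j$ are independent and centered, so the Berry–Esseen theorem gives

$$\sup_x|P(T_f\le x\mid\mathbf S)-\Phi(x/\hat\omega)|\lesssim\hat L .$$

Moreover $\sup_x|\Phi(x/\hat\omega)-\Phi(x)|\lesssim\delta+\zeta$. Taking expectations proves the upper bound. The same argument shows that $T_f\to_dN(0,\omega_0^2)$ whenever $L\to0$ and $\omega\to\omega_0\in(0,\infty)$.

**Second step: the lower bound for $L\le L_0$.** Here $L_0$ is a small absolute constant. Let $g(x)=e^{-x^2/2}$. Both $g$ and $g'$ have finite total variation, so for either function the expectations at $T_f$ and $Z$ differ by at most $C\Delta(T_f)$. For $s\ge0$,

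$$Eg(sZ)=(1+s^2)^{-1/2},\qquad Eg'(sZ)=0,\qquad Eg^{(4)}(sZ)=3(1+s^2)^{-5/2}.$$

On $\mathcal E$, Lindeberg's replacement argument gives

$$E\{g(T_f)\mid\mathbf S\}=(1+\hat\omega^2)^{-1/2}+O(\hat L)=(1+\omega^2)^{-1/2}+O(\hat L+\zeta).$$

Thus

$$\Delta(T_f)\ge c\min(1,\delta)-CL. \tag{11}$$

This settles the case $\delta>1/4$. Assume now that $\delta\le1/4$.

Let $V_j$ be independent centered variables with total variance $s^2$, and let $f=g'$. Then

$$Ef\Big(\sum V_j\Big)=Ef(sZ)+\frac{Ef'''(sZ)}6\sum EV_j^3+O\Big\{\sum EV_j^4+\Big(\sum E|V_j|^3\Big)^2\Big\}. \tag{12}$$

To see this, replace the $V_j$ one at a time by normal variables with the same variances. The $j$th replacement contributes $EV_j^3\,Ef'''(R_j)/6+O(EV_j^4)$, where $R_j$ is the hybrid sum without its $j$th term. A second replacement argument gives

$$|Ef'''(R_j)-Ef'''(sZ)|\lesssim\sum_kE|V_k|^3+(EV_j^2)^{1/2}.$$

Since $E|V_j|^3(EV_j^2)^{1/2}\le EV_j^4$, this proves (12).

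Apply (12) given $\mathbf S$, on $\mathcal E$, with $V_j=\xi_j/\hat A$. Replacing $\hat A,\hat\omega$ by $A,\omega$ in the third-moment term costs $O(\zeta\hat L)$. By (10) and the Cauchy–Schwarz inequality,

$$Eg'(T_f)=\frac{\sum_jE\xi_j^3}{2(1+\omega^2)^{5/2}A^3}+O(L^{4/3}). \tag{13}$$

We claim that $\sum_jE\xi_j^3\ge cA^3L$ if $m_0$ is large. For $\tau^2\ge1/8$, this is immediate from Lemma A.1. For $\tau^2<1/8$, we have $\theta>7/32$, and (3) gives

$$\tfrac{21}{128}\sum\lambda_j\le\tfrac34A^2\le B^2\le3\sum\lambda_j^2+\tfrac18\sum\lambda_j .$$

Hence $\sum\lambda_j\lesssim\sum\lambda_j^2\le(\sum\lambda_j\sum\lambda_j^3)^{1/2}$. So $\sum\lambda_j\lesssim\sum\lambda_j^3$, and Lemma A.1 again proves the claim.

For small $L_0$, (13) now gives $\Delta(T_f)\ge cL$. Together with (11), this yields $\Delta(T_f)\ge c(\delta+L)$.

**Third step: the lower bound for $L>L_0$.** It suffices to rule out a sequence of models with $m\ge m_0$, $L>L_0$ and $\Delta(T_f)\to0$. Suppose one exists. By symmetry, take $n_1\le n_0$ and all $\alpha_j\le1/2$.

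The probability that all $X_{ij}$ vanish is at least $\exp(-2n\sum\alpha_j)\ge\exp(-CA^2/\theta^2)$. On that event $T_f=0$, so we must have $A/\theta\to\infty$. By (6),

$$\operatorname{var}(\hat A^2/A^2)\lesssim\theta/A+\theta^2/A^2\to0.$$

Therefore $\sum_j\xi_j/A\to_dN(0,1)$.

Choose any one index $j$ in each model. The variables $\xi_j/A$ are tight, because $E|\xi_j|\le2\lambda_j\lesssim A$. Their subsequential limits are bounded below, because $\xi_j\ge-u_j$ and $\operatorname{var}(u_j/A)\lesssim\theta/A\to0$. Each such limit is a convolution factor of $N(0,1)$. By Cramér's decomposition theorem it is normal, and hence degenerate.

Let $D_j=\xi_j-\xi_j'$, where the $\xi_j'$ are independent copies. We have shown that the array $D_j/A$ is infinitesimal and that its row sums converge to $N(0,2)$. The classical normal convergence criterion then gives

$$\sum_jP(|D_j|>tA)\to0\quad\text{for every }t>0. \tag{14}$$

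For $m\ge6$, we have $ED_j^2\ge2\lambda_j(\tau^2+\lambda_j)$. Since $E|D_j|\le4\lambda_j$, the event $|D_j|\le(\tau^2+\lambda_j)/4$ contributes at most half of $ED_j^2$. The Cauchy–Schwarz inequality and (5) give

$$P\{|D_j|>(\tau^2+\lambda_j)/4\}\ge c\,\frac{\lambda_j(\tau^2+\lambda_j)^2}{1+\lambda_j^3}. \tag{15}$$

After passing to a subsequence, one of two cases occurs.

*Case 1: $A\to\infty$.* By (14) and (15), $\max_j\lambda_j/A\to0$. Suppose $B/A\to\infty$ along a subsequence. Then (5) and (9) give $B^{-3}\sum E|\xi_j|^3\lesssim1/B+(A/B)^3\to0$. Lyapunov's theorem yields $\sum\xi_j/B\to_dN(0,1)$, which contradicts the tightness of $\sum\xi_j/A$. So $B/A$ is bounded. It follows that $L\to0$, a contradiction.

*Case 2: $A$ is bounded.* Then $\theta\to0$, $\tau^2\to1$, and the $\lambda_j$ are bounded. By (14) and (15), $\sum\lambda_j\to0$. Put $y_j=n_1S_j/n$, so that $E\sum H_j=E\sum y_j\le4\sum\lambda_j\to0$. With probability tending to one, $H_j=0$ and $y_j\le1/4$ for all $j$. On that event $W_j^2=y_j^2\le y_j/4\le u_j$. Thus $P(T_f\le0)\to1$, again a contradiction. ∎

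## APPENDIX C. PROOF OF THEOREM 2.2

All expectations in this appendix are conditional on $\mathbf S$. The two lemmas concern a single $j\in J$, which we omit. Let $\chi=(Z^2-1)/\sqrt2$, $\varphi(s)=Ee^{ish}$ and $\psi(s)=Ee^{is\chi}$, so that $|\psi(s)|=(1+2s^2)^{-1/4}$.

**Lemma C.1.** *If $f\in C^3(\mathbb R)$ and $|f'''|\le1$, then $|Ef(h)-Ef(\chi)|\lesssim1/u$. In particular, $|\varphi(s)-\psi(s)|\lesssim|s|^3/u$.*

*Proof.* The first two moments of $h$ and $\chi$ agree, so we may assume $f(0)=f'(0)=f''(0)=0$.

Suppose $u\le4$. By symmetry, take $n_1\le n_0$ and $S\le n/2$, so that $EH\asymp u$. The definition of $U$ and $\sigma\asymp u/m^2$ give

$$|h|\lesssim H(H-1)/u+H+u.$$

The $k$th factorial moment of $H$ is at most $(EH)^k$, and $\{H(H-1)\}^3$ is a linear combination of falling factorials of orders 2 to 6. Hence $E|h|^3\lesssim1/u$. Since $|f(x)|\le|x|^3/6$, the claim follows.

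Suppose $u>4$, and put $\kappa=u^{-1/2}$. Then $\eta=\sum\eta_i$, with independent centered terms satisfying $|\eta_i|\le\kappa$. Also $|\gamma|\le\kappa$ and $|\rho^2-2|\le2\kappa^2$. Write $\|F\|=\sup_x|F(x)|/(1+|x|)^6$. Expanding each $E\eta_iF(\eta)$ about $\eta-\eta_i$, whose sixth moment is bounded, gives

$$\begin{aligned}
E\{\eta F(\eta)-F'(\eta)\}&=O(\kappa\|F''\|),\\
E\{\eta F(\eta)-F'(\eta)\}&=\tfrac12\gamma EF''(\eta)+O(\kappa^2\|F'''\|).
\end{aligned}\tag{16}$$

For $0\le r\le1$, let $P_rk(x)=Ek(rx+\sqrt{1-r^2}Z)$. Then $P_sP_r=P_{sr}$ and $(P_rk)'=rP_rk'$. Differentiating the Gaussian kernel gives

$$\|(P_rk)^{(l)}\|\lesssim r^l(1-r)^{-l/2}\|k\|,\qquad l\le3.$$

Differentiating in $r$ gives

$$Ek(\eta)-Ek(Z)=\int_0^1E\{\eta F_r(\eta)-F_r'(\eta)\}\,dr,\qquad F_r=P_rk'. \tag{17}$$

Let $z(x)=(x^2-1)/\sqrt2$, $g(x)=f(z(x))$ and $k_0(x)=xf'(z(x))$. Then $g$ is even, $k_0$ is odd, and $\|g'''\|+\|k_0''\|\lesssim1$. By (8),

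$$h-z(\eta)=-\gamma\eta/\sqrt2+O\{\kappa^2(1+\eta^2)\}.$$

Taylor's formula therefore gives

$$Ef(h)=Eg(\eta)-\gamma Ek_0(\eta)/\sqrt2+O(\kappa^2).$$

By (17) and the first line of (16), $|Ek_0(\eta)|\lesssim\kappa\int_0^1(1-r)^{-1/2}dr\lesssim\kappa$. By (17) and the second line,

$$Eg(\eta)-Eg(Z)=\frac\gamma2\int_0^1r^2E(P_rg''')(\eta)\,dr+O(\kappa^2).$$

The function $P_rg'''$ is odd. Applying (17) and the first line of (16) to it gives

$$|E(P_rg''')(\eta)|\lesssim\kappa\int_0^1s^{-1}\|(P_{sr}g''')'''\|\,ds\lesssim\kappa\int_0^1(1-sr)^{-3/2}ds\lesssim\kappa(1-r)^{-1/2}.$$

This is integrable in $r$, so $Ef(h)-Eg(Z)=O(\kappa^2)$. ∎

**Lemma C.2.** *There are absolute constants $c_1,c_2\in(0,1]$ such that*

$$|\varphi(s)|\le(1+c_2s^2)^{-1/4}\quad\text{for }0\le s\le\min(\sqrt u,c_1u). \tag{18}$$

*Moreover, if $c_1u>\sqrt u$ and $k\ge7$, then*

$$\int_{\sqrt u}^{c_1u}|\varphi(s)|^k\,\frac{ds}s\lesssim\frac{2^{-k}}u. \tag{19}$$

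*Proof.* First let $u\ge16$ and $s>0$. Put $N=\sqrt u$ and $y=s/(\pi\rho u)$. By (8), $sh$ equals $\pi yH^2$ plus an affine function of $H$.

Split $H=H'+H''$ into independent Bernoulli sums, each with variance at least $u/3$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. For either sum, the characteristic function at $2\pi x$ has modulus at most $\exp(-u\langle x\rangle^2)$. Let $D$ be the difference of two independent copies of $H'$. Then

$$|\varphi(s)|^2\le E\big|E(e^{ish}\mid H'')\big|^2\le E\exp(-u\langle yD\rangle^2). \tag{20}$$

The second inequality follows by expanding the square and integrating over $H''$ first.

By Dirichlet's approximation theorem, there are coprime integers $a,r$ with $1\le r\le N$ and $|ry-a|\le1/N$. Put

$$\Lambda=\min\{N/r,\ 1/(N|ry-a|)\}\ge1.$$

Suppose integers $x,z$ satisfy $|x|\le N/4$ and $|yx-z|\le1/(4N)$. Then $|ax-rz|\le1/2$, so $(x,z)=l(r,a)$ for an integer $l$, and $|l|\le\Lambda/4$.

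Taking differences, we see that an interval $I$ of length $N/4$ contains at most $2\Lambda$ integers $x$ for which $yx$ modulo 1 lies in a given arc of length $1/(4N)$. Summing over arcs gives

$$\sum_{x\in I\cap\mathbb Z}\exp(-u\langle yx\rangle^2)\lesssim\Lambda.$$

The variable $D$ is a shifted Bernoulli sum, so its law is unimodal. By Fourier inversion, its largest atom is $O(1/N)$. Hence $\sum_I\max_{x\in I}P(D=x)\lesssim1/N$ when the intervals $I$ partition the line. By (20),

$$|\varphi(s)|^2\lesssim\frac\Lambda N=\frac1{r\max(1,u|y-a/r|)}. \tag{21}$$

If $a=0$, then $r=1$. If $a\ne0$, then $ry\ge1/2$. Thus, for an absolute constant $C_0$,

$$|\varphi(s)|^2\le C_0\max(1/s,\ s/u). \tag{22}$$

Integrating (21) also gives

$$\int_0^1|\varphi(\pi\rho uy)|^5dy\lesssim\sum_{r\ge1}(r+1)r^{-5/2}\int_{\mathbb R}\max(1,u|v|)^{-5/2}dv\lesssim\frac1u. \tag{23}$$

Now let $u$ be arbitrary, and put $K=\max(4,2C_0)$ and $c_2=K^{-2}$. For $s\le\min(K,c_1u)$, Lemma C.1 gives

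$$|\varphi(s)|\le(1+2s^2)^{-1/4}+Cc_1s^2\le(1+s^2)^{-1/4},$$

provided $c_1$ is small. For $K<s\le\sqrt u$, (22) gives $|\varphi(s)|^2\le K/(2s)\le(1+c_2s^2)^{-1/2}$. This proves (18).

Take also $c_1\le\min\{1/4,1/(4C_0)\}$. In (19) we then have $u>16$ and $|\varphi(s)|^2\le C_0s/u\le1/4$. The integral is at most

$$2^{7-k}\,\frac{C_0}u\int_0^{c_1u}|\varphi(s)|^5ds,$$

and (23) proves (19). ∎

We now prove the theorem. Discard zero weights, and put $\Psi_1(t)=\prod_j\varphi_j(w_jt)$ and $\Psi_0(t)=\prod_j\psi(w_jt)$. In the first two steps, assume $\max_jw_j^2\le1/8$. Concavity gives

$$(1+c_2w_j^2t^2)^{-1/4}\le(1+c_2t^2/8)^{-2w_j^2}. \tag{24}$$

Hence $|\Psi_0(t)|\le(1+c_2t^2/8)^{-2}$, and $F_w$ has a density bounded by an absolute constant.

Put $t_1=(32\varepsilon)^{-1/2}$ and $t_2=c_1/(32\varepsilon)$. We may assume that $\varepsilon$ is small enough that $1\le t_1\le t_2$. By Esseen's smoothing inequality, (a) follows from

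$$\int_0^{t_2}|\Psi_1(t)-\Psi_0(t)|\,\frac{dt}t\lesssim\varepsilon. \tag{25}$$

Let $J_2=\{j:w_jt_2\le c_1u_j\}$ and $J_1=\{j\in J_2:w_jt_1\le\sqrt{u_j}\}$. Then

$$\sum_{j\notin J_2}w_j^2\le\frac{t_2\varepsilon}{c_1}=\frac1{32},\qquad \sum_{j\in J_2\setminus J_1}w_j^2\le t_1^2\sum_j\frac{w_j^4}{u_j}\le\frac1{32}.$$

**First step: $0\le t\le t_1$.** After deleting any one index, the squared weights in $J_1$ still sum to at least $13/16$. Telescope the difference of the two products, and use Lemma C.1, (18) and (24). This gives

$$|\Psi_1(t)-\Psi_0(t)|\lesssim\varepsilon t^3(1+c_2t^2/8)^{-13/8}.$$

Since $13/4>3$, this range contributes $O(\varepsilon)$ to (25).

**Second step: $t_1\le t\le t_2$.** The contribution of $|\Psi_0|$ is $O(t_1^{-4})=O(\varepsilon)$.

Put $\Omega=\sum_{j\in J_2}w_j^2\ge31/32$ and $k_j=\Omega/w_j^2\ge7$. Since $\sum_{j\in J_2}1/k_j=1$, the weighted arithmetic–geometric mean inequality gives

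$$|\Psi_1(t)|\le\sum_{j\in J_2}\frac{|\varphi_j(w_jt)|^{k_j}}{k_j}.$$

Where $w_jt\le\sqrt{u_j}$, (18) and (24) give $|\varphi_j(w_jt)|^{k_j}\le(1+c_2t^2/8)^{-2\Omega}\lesssim t^{-2}$. Elsewhere $\sqrt{u_j}<w_jt\le c_1u_j$, and (19) applies. Therefore

$$\int_{t_1}^{t_2}|\Psi_1(t)|\,\frac{dt}t\lesssim t_1^{-2}+\sum_{j\in J_2}\frac{2^{-k_j}}{k_ju_j}\lesssim\varepsilon,$$

because $2^{-k_j}/k_j\lesssim k_j^{-3/2}\lesssim w_j^3$. This proves (a).

**Third step: parts (b) and (c).** For arbitrary weights, $|\Psi_0(t)|\le(1+2t^2)^{-1/4}$. By Esseen's concentration inequality, $F_w$ assigns mass $O(\sqrt b)$ to every interval of length $b$.

Bracket the indicator of a half-line between smooth functions that differ from it only on an interval of length $b$ and have third derivative $O(b^{-3})$. Replace the $h_j$ one at a time using Lemma C.1. The Kolmogorov distance is then $O(\varepsilon b^{-3}+\sqrt b)$, and $b=\varepsilon^{2/7}$ proves (b).

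The first assertion of (c) follows from $\sigma_j\asymp u_j/m^2$. If $n_0=n_1$, then $W_j=H_j-S_j/2$ is symmetric, so (8) gives $U_j=\nu(W_j^2-u_j)/2$. Since $W_j^2-S_j^2/4$ is an integer, $T_w$ is supported on a translate of $b\mathbb Z$, where

$$b=\frac{\nu}{2(\sum_j\sigma_j^2)^{1/2}}\asymp\varepsilon.$$

By Chebyshev's inequality, at most $1+4/b$ points carry probability at least $3/4$. Some atom therefore has mass at least $c\min(1,\varepsilon)$. Every continuous distribution function is at Kolmogorov distance at least half that mass. ∎

## APPENDIX D. PROOF OF THEOREM 2.3

For equal weights, $T_w=(Q-d)/\sqrt{2d}$ and $F_w(T_w)=K_d(Q)$. When $d\ge8$, Theorem 2.2(a) therefore gives

$$\sup_x|P(T_*\le x\mid\mathbf S)-\Phi(x)|\lesssim d^{-3/2}\sum_{j\in J}u_j^{-1}. \tag{26}$$

Put $\mu_j=\lambda_j/\theta=\operatorname{var}S_j$, $r_j=P(j\in J)$, $\bar d=Ed$ and $R=p^{-3/2}\sum_j1/\lambda_j$. We use three estimates:

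$$1-r_j\le\frac4{\mu_j},\qquad r_j\ge c\min(1,\mu_j^2),\qquad E(u_j^{-1};\,j\in J)\le\min\Big(\frac2{\lambda_j},\frac{r_j}\theta\Big). \tag{27}$$

The first follows from Chebyshev's inequality, and it implies the second when $\mu_j\ge8$. When $\mu_j<8$, take $\alpha_j\le1/2$ and use $r_j\ge P(S_j=2)\ge c\mu_j^2$. For the third, on $J$ we have $u_j\ge\theta$ and $\theta/u_j\le1/S_j+1/(n-S_j)$. It then suffices to apply $E(S_j^{-1};S_j\ge1)\le2/(n\alpha_j)$ and its analogue for $n-S_j$.

If $\bar d\ge16$, apply (26) on the event $\{d\ge\bar d/2\}$ and Chebyshev's inequality to its complement. This gives

$$\Delta(T_*)\lesssim\bar d^{-3/2}\sum_jE(u_j^{-1};\,j\in J)+\bar d^{-2}\sum_jr_j(1-r_j). \tag{28}$$

By (27), $\Delta(T_*)\lesssim1/(\theta\sqrt{\bar d})$. This bound is trivial when $\bar d<16$. It remains to prove $\Delta(T_*)\lesssim R$.

Suppose that at least half of the $\mu_j$ are at least 1, so that $\bar d\ge cp$. If $\bar d\ge16$, then (27) and (28) give the claim. If $\bar d<16$, then $8\le p\le C$. In that case, apply (26) on $\{d=p\}$ and note that $P(d<p)\le\sum_j4/\mu_j\lesssim R$.

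Otherwise the $\mu_j$ have a median $\mu_*<1$. Then $\bar d\ge cp\mu_*^2$ and $R\ge1/(2\theta\mu_*\sqrt p)$. Hence $\Delta(T_*)\lesssim1/(\theta\sqrt{\bar d})\lesssim R$. ∎

## REFERENCES

[1] An, B., Wang, H. and Guo, J. (2013). Testing the statistical significance of an ultra-high-dimensional naïve Bayes classifier. *Statistics and Its Interface* **6** 223–229.

[2] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* **6** 311–329.

[3] Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* **72** 289–303.

[4] Bentkus, V. and Götze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. *Annals of Probability* **24** 466–490.

[5] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* **38** 808–835.

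[6] Cochran, W. G. (1954). Some methods for strengthening the common χ² tests. *Biometrics* **10** 417–451.

[7] Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

[8] Gaunt, R. E., Pickett, A. and Reinert, G. (2015). Chi-square approximation by Stein's method with application to Pearson's statistic. arXiv:1507.01707.

[9] Ghoshdastidar, D. and von Luxburg, U. (2018). Practical methods for graph two-sample testing. arXiv:1811.12752.

[10] Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **50** 333–355.

[11] Götze, F. and Zaitsev, A. Yu. (2014). Explicit rates of approximation in the CLT for quadratic forms. *Annals of Probability* **42** 354–397.

[12] Haldane, J. B. S. (1940). The mean and variance of χ², when used as a test of homogeneity, when expectations are small. *Biometrika* **31** 346–355.

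[13] Loève, M. (1977). *Probability Theory I*, 4th ed. Springer, New York.

[14] Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press, Oxford.

[15] Plunkett, A. and Park, J. (2017). Two-sample tests for sparse high-dimensional binary data. *Communications in Statistics – Theory and Methods* **46**.

[16] Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications* **27** 734–743.

[17] Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

[18] Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.
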